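\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[numbers]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\renewcommand{\P}{\mathbf P}
\newcommand{\E}{\mathbf E}
\newcommand{\V}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\1}{\mathbf 1}
\newcommand{\e}{\mathrm e}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\ty}{\mathrm t}
\newcommand{\sy}{\mathrm{sp}}
\newcommand{\all}{\mathrm{all}}
\newcommand{\st}{\mathrm{stop}}
\newcommand{\op}{\mathrm{op}}

\title{Parameter estimation for SPDEs when the observation grid\\ depends on the solution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
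\maketitle

\begin{abstract}
The diffusivity and the volatility of the stochastic heat equation are estimated from exact measurements on a grid of $N$ times and $M$ locations. The grid is observed, but it may depend on the solution in an unknown way. We determine the minimax rate for all ratios of $M$ and $N$ when the times, the locations or both are endogenous. For $N\eqsim M^2$, endogenous times slow the rate from $(MN)^{-1/2}$ to $(MN)^{-1/4}$. They leave the rate unchanged exactly if $N\gtrsim M^6$, and endogenous locations do so exactly if $N\lesssim M$. For stopping times we find the rate up to a logarithmic factor, and the loss at $N\eqsim M^2$ persists. The realized space-time quadratic variation can have a bias that exceeds the optimal rate. The optimal rate is attained by quadratic variations of a band of Fourier modes, which also satisfy a central limit theorem regardless of the sampling mechanism. The lower bounds rest on a coupling of two solutions with different parameters that coincide on an entire random grid.
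\end{abstract}

\noindent\emph{AMS subject classification:} Primary 62M30, 60H15; secondary 62C20, 62F12.\\
\emph{Keywords:} Coupling, endogenous sampling, infill asymptotics, minimax rate, realized quadratic variation, stochastic heat equation.

\section{Introduction}

The grid on which a space-time field is recorded is often influenced by the field. A snapshot may be triggered by what an instrument currently reads, and quality control may discard snapshots or sensors after their records have been inspected. We study the statistical cost of this dependence for the basic parabolic stochastic partial differential equation (SPDE),
\begin{equation}\label{eq:she}
dX_t(x)=\vt\,\frac{\partial^2}{\partial x^2}X_t(x)\,dt+\sigma\,dW_t(x),\qquad X_t(0)=X_t(1)=0,\qquad t,x\in[0,1],
\end{equation}
driven by space-time white noise. Both coordinates of $\eta=(\sigma^2,\vt)$ are unknown.

Inference for \eqref{eq:she} has been developed for Fourier modes \cite{HR}, for local averages \cite{AR,ATW} and for point values \cite{BT,Chong,CH}. Our starting point is the work of Hildebrandt and Trabs \cite{HT}. For a regular grid with $N$ times and $M$ locations, they show that $\eta$ can be estimated at the rate $M^{-3/2}\vee N^{-3/4}$ and that this is optimal up to a logarithm. Their estimators use the double increments
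\begin{equation}\label{eq:D}
D_{ik}=X_{t_{i+1}}(y_{k+1})-X_{t_{i+1}}(y_k)-X_{t_i}(y_{k+1})+X_{t_i}(y_k),
\end{equation}
whose realized quadratic variation is robust with respect to the two sampling frequencies. Semilinear equations and two space dimensions have been treated since \cite{HT2,TKU}. In all of these works the design is deterministic.

For semimartingales, sampling at endogenous stopping times alters the limit law of the realized volatility, but under standard conditions not its rate, see Fukasawa \cite{Fuk} and Li et al.\ \cite{Li}. Along partitions chosen with hindsight, the quadratic variation of a Brownian path can be changed at will \cite{DOS}. In geostatistics the problem is called preferential sampling and is usually addressed by a model for the sampling mechanism \cite{DMS}. A model-free minimax theory for independent data that are missing not at random is given in \cite{Ma}. We are not aware of any corresponding result for SPDEs.

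We therefore ask how well $\eta$ can be estimated if nothing is known about how the grid was chosen. The product structure matters here: there are about $MN$ observations, but only about $M+N$ grid lines to be moved. Our findings are as follows.
\begin{enumerate}[(i)]
\item The minimax rates for endogenous times, endogenous locations or both are those in Table~\ref{tab}, without logarithmic gaps. In the balanced regime $N\eqsim M^2$, endogenous times leave only the square root of the rate in \cite{HT}.
\item This loss does not require hindsight. Up to a logarithmic factor, stopping times cost as much as arbitrary times if $N\gtrsim M^2$, and nothing if $N\lesssim M$.
\item The realized space-time quadratic variation can have a bias of larger order than the minimax rate. Quadratic variations on a coarser scale are rate optimal. After undersmoothing they are asymptotically normal, with a limit that does not involve the sampling mechanism.
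\end{enumerate}

\begin{table}[t]
\centering\footnotesize
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|ccccc}
 &$N\le M$&$M\le N\le M^2$&$M^2\le N\le M^4$&$M^4\le N\le M^6$&$M^6\le N$\\\hline
regular grid, cf.\ \cite{HT}&$N^{-3/4}$&$N^{-3/4}$&$M^{-3/2}$&$M^{-3/2}$&$M^{-3/2}$\\
stopping times&$N^{-3/4}$&$M^{-3/4}$&$(M\sqrt N)^{-3/8}$&$(M\sqrt N)^{-3/8}$&$M^{-3/2}$\\
arbitrary times&$N^{-3/8}$&$N^{-3/8}$&$(M\sqrt N)^{-3/8}$&$(M\sqrt N)^{-3/8}$&$M^{-3/2}$\\
arbitrary locations&$N^{-3/4}$&$(MN)^{-3/8}$&$M^{-9/8}$&$M^{-9/8}$&$M^{-9/8}$\\
both arbitrary&$N^{-3/8}$&$N^{-3/8}$&$(M\sqrt N)^{-3/8}$&$M^{-9/8}$&$M^{-9/8}$
\end{tabular}
\caption{Minimax rates for $(\sigma^2,\vt)$. The second row holds up to logarithmic factors.}\label{tab}
\end{table}

Each rate has the form $M^{-3/2}\vee N^{-3/4}\vee\rho^{3/4}$, where $\rho$ measures how far the choice of the grid can displace the data. Pasemann and Rei{\ss} \cite{PR1,PR2} obtained the rate $\rho^{3/4}$ for the diffusivity under white measurement noise of level $\rho$. Endogeneity thus acts on the rate like measurement noise, although every observation is exact. Accordingly, our estimators smooth before they square, as in \cite{PR1} and in pre-averaging \cite{Jac}. We control them simultaneously over all grids by the chaos inequality of Krahmer, Mendelson and Rauhut \cite{KMR}. For the lower bounds we show that a choice between two neighboring positions for each grid line suffices to make two different solutions agree exactly.

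Section~\ref{sec:model} introduces the sampling schemes and studies the interpolated solution. Section~\ref{sec:qv} treats quadratic variations on endogenous grids. Estimators and lower bounds follow in Sections~\ref{sec:est} and~\ref{sec:low}. Section~\ref{sec:proofs} contains the proofs, and three lemmas are deferred to the appendix.

\section{Sampling schemes and properties of the interpolated solution}\label{sec:model}

Let $\Theta\subset(0,\infty)^2$ be a compact rectangle with non-empty interior. For $\eta\in\Theta$ we consider the continuous stationary solution of \eqref{eq:she},
\[
X_t(x)=\sum_{\ell\ge1}u_\ell(t)e_\ell(x),\qquad e_\ell(x)=\sqrt2\sin(\pi\ell x),\qquad du_\ell=-\lambda_\ell u_\ell\,dt+\sigma\,d\beta_\ell,\qquad\lambda_\ell=\vt\pi^2\ell^2 .
\]
The Brownian motions $\beta_\ell$ and the initial values $u_\ell(0)\sim\mathcal N(0,\sigma^2/(2\lambda_\ell))$ are independent. Put
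\[
\Delta=1/N,\qquad\delta=1/M,\qquad h=\delta\vee\sqrt\Delta .
\]
All results are stated for sufficiently large $M\wedge N$. Constants hidden in $\lesssim$ and $\eqsim$ depend only on $\Theta$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ is the norm of $L^2([0,1]^2)$ or of the Hilbert space at hand.

We consider the product grids $G=G(v,w)=\{(t_i,y_k):0\le i\le N,\,0\le k\le M\}$ with
\[
t_i=(i+v_i)\Delta,\qquad y_k=(k+w_k)\delta,\qquad v_i,w_k\in[0,\tfrac12],\qquad v_0=v_N=w_0=w_M=0 .
\]
Let $\mathcal G_\all$ be the set of these grids, $\mathcal G_\ty$ the subset where $w=0$, and $\mathcal G_\sy$ the subset where $v=0$. A \emph{sampling scheme of type} $*\in\{\ty,\sy,\all\}$ is any random element $G$ of $\mathcal G_*$ on the same probability space as $X$. A scheme of type $\ty$ is of \emph{type} $\st$ if the $t_i$ are stopping times of a filtration $(\mathscr F_t)$ such that $X_0$ is $\mathscr F_0$-measurable and $W$ is a cylindrical $(\mathscr F_t)$-Brownian motion. The statistician observes $(G,X|_G)$ and knows the type, but not the scheme. Define
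\begin{equation}\label{eq:rho}
\begin{gathered}
\rho_\ty^2=\Delta+\delta\sqrt\Delta,\qquad\rho_\sy^2=\delta^3+\delta\Delta,\qquad\rho_\all=\rho_\ty\vee\rho_\sy,\qquad\rho_\st^2=\delta(\delta\wedge\sqrt\Delta),\\
r_*=h^{3/2}\vee\rho_*^{3/4}.
\end{gathered}
\end{equation}
Table~\ref{tab} lists the orders of $r_*$.

\begin{rem}
The particular windows for $t_i$ and $y_k$ are immaterial. Every product of two partitions of $[0,1]$ with meshes at most $\Delta/2$ and $\delta/2$ contains a member of $\mathcal G_\all$, and the members of $\mathcal G_\all$ have meshes at most $3\Delta/2$ and $3\delta/2$. Hence $r_\all$ is also the minimax rate if only the meshes are restricted.
\end{rem}

We record three standard facts. For finite signed measures $\Lambda,\Lambda'$ on $[0,1]^2$, write $\Lambda(X)=\int X\,d\Lambda$ and $\hat\Lambda(\omega,\ell)=\int\e^{\mathrm i\omega t}e_\ell(x)\,d\Lambda(t,x)$. Then
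\begin{equation}\label{eq:spec}
\Cov(\Lambda(X),\Lambda'(X))=\frac{\sigma^2}{2\pi}\sum_{\ell\ge1}\int_\R\frac{\hat\Lambda(\omega,\ell)\overline{\hat\Lambda'(\omega,\ell)}}{\omega^2+\lambda_\ell^2}\,d\omega .
\end{equation}
Secondly,
\begin{equation}\label{eq:vario}
\E(X_t(x)-X_s(y))^2\lesssim\sum_{\ell\ge1}\ell^{-2}\wedge(|t-s|+|x-y|^2)\lesssim|t-s|^{1/2}+|x-y| .
\end{equation}
Thirdly, as exploited in \cite{HT}, observing $X_t$ at the regular locations is equivalent to observing the independent processes
\begin{equation}\label{eq:U}
U_k(t)=\delta\sum_{l=1}^{M-1}X_t(l\delta)e_k(l\delta)=\sum_{\ell\in\mathcal I_k}\pm u_\ell(t),\qquad\mathcal I_k=\{|k+2Mr|:r\in\Z\},\qquad1\le k<M .
\end{equation}
Here the sign is that of $k+2Mr$, and the matrix $(\sqrt\delta\,e_k(l\delta))_{k,l}$ is orthogonal.

Let $I_GX$ be the piecewise bilinear interpolant of $X|_G$. For a centered Gaussian element $Y$ of a Hilbert space set $\|Y\|_\op=\sup_{\|f\|\le1}\V(\langle Y,f\rangle)^{1/2}$. The next result shows where $\rho_\ty$ and $\rho_\sy$ come from.

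\begin{prop}\label{prop:int}
For all deterministic grids $G=G(v,w)$ and $G'=G(v',w')$ we have
\begin{enumerate}[(i)]
\item $\E\|I_GX-X\|^2\lesssim h$ and $\|I_GX-X\|_\op\lesssim h^2$,
\item $\displaystyle\|I_GX-I_{G'}X\|_\op\lesssim\frac{\rho_\ty}{\sqrt N}|v-v'|_\infty^{1/4}+\frac{\rho_\sy}{\sqrt M}|w-w'|_\infty^{1/4}$.
\end{enumerate}
\end{prop}

\section{Realized quadratic variations on endogenous grids}\label{sec:qv}

Suppose for the moment that $\vt$ is known. For a deterministic grid $G$, let $\sigma^2\Phi_{ik}(G)$ be the variance of $D_{ik}$ from \eqref{eq:D}. Then
\[
\mathbb V_G=\frac1{MN}\sum_{i=0}^{N-1}\sum_{k=0}^{M-1}\frac{D_{ik}^2}{\Phi_{ik}(G)}
\]
is a version of the realized space-time quadratic variation of \cite{HT} that is unbiased for $\sigma^2$ on every grid independent of $X$.

\begin{prop}\label{prop:bias}
If $N\ge M^2$, there is a scheme of type $\ty$ with $\E\mathbb V_G-\sigma^2\gtrsim M^{-1/2}$.
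\end{prop}

This bound does not improve as $N$ grows, whereas $r_\ty\lesssim M^{-3/4}$ in the whole range $N\ge M^2$. We therefore pass to a spatial scale $1/K$ and a time scale $1/K^2$, where $K\in\mathbb N$. For $F\in L^2([0,1]^2)$ let $F_\ell(t)=\int_0^1F(t,x)e_\ell(x)\,dx$. With the lags $\Delta_\ell=(\pi\ell)^{-2}$, define $V=(V^1,V^2)$ by
\begin{align*}
V^1(F)&=\frac1K\sum_{\ell=K+1}^{2K}2\pi^2\ell^2\int_0^1F_\ell(t)^2\,dt,\\
V^2(F)&=\frac1K\sum_{\ell=K+1}^{2K}\frac{\pi^2\ell^2}{1-\Delta_\ell}\int_0^{1-\Delta_\ell}\big(F_\ell(t+\Delta_\ell)-F_\ell(t)\big)^2\,dt .
\end{align*}
Since $\lambda_\ell\Delta_\ell=\vt$,
\[
\mu(\eta):=\E_\eta V(X)=\frac{\sigma^2}{\vt}\big(1,\,1-\e^{-\vt}\big).
\]
For deterministic $G$ put $\mu_G(\eta)=\E_\eta V(I_GX)$. This is a known function of $G$ and $\eta$. For a random grid, $\mu_G$ means this function evaluated at the observed grid, so it does not involve the sampling scheme. A dot denotes the Jacobian with respect to $\eta$.

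\begin{thm}\label{thm:unif}
Let $*\in\{\ty,\sy,\all\}$ and assume $\eps_K:=\sqrt{Kh}+K^2\rho_*\le1$. Then, for $\eta\in\Theta$:
\begin{enumerate}[(i)]
\item $\sup_{G\in\mathcal G_*}|\dot\mu_G(\eta)-\dot\mu(\eta)|\lesssim\sqrt{Kh}$.
\item $\displaystyle\E\sup_{G\in\mathcal G_*}\Big|\big(V(I_GX)-\mu_G(\eta)\big)-\big(V(X)-\mu(\eta)\big)\Big|\lesssim\eps_KK^{-3/2}$.
\item $\E|V(X)-\mu(\eta)|^2\lesssim K^{-3}$, and $K^{3/2}(V(X)-\mu(\eta))\overset{\mathcal D}{\to}\mathcal N(0,\Sigma_\eta)$ as $K\to\infty$, where
\[
(\Sigma_\eta)_{\nu\nu'}=\frac{\sigma^4}{2\pi^3}\int_\R\frac{a_\nu(\omega)a_{\nu'}(\omega)}{(\omega^2+\vt^2)^2}\,d\omega,\qquad a_1(\omega)=2,\quad a_2(\omega)=2(1-\cos\omega).
\]
\end{enumerate}
\end{thm}

The supremum in (ii) is inside the expectation, so the bound applies to every sampling scheme of type $*$.

\section{Parameter estimation}\label{sec:est}

Let $\hat\eta$ be a measurable minimizer of $\eta'\mapsto|V(I_GX)-\mu_G(\eta')|$ over $\Theta$.

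\begin{thm}\label{thm:up}
Let $*\in\{\ty,\sy,\all\}$.
\begin{enumerate}[(i)]
\item There is $c_0>0$, depending only on $\Theta$, such that $K=\lfloor c_0/(h\vee\sqrt{\rho_*})\rfloor$ yields
\[
\E|\hat\eta-\eta|\lesssim r_*
\]
uniformly over $\eta\in\Theta$ and all schemes of type $*$.
\item Let $\eta$ be an interior point of $\Theta$. If $K\to\infty$ and $K(h\vee\sqrt{\rho_*})\to0$, then for every sequence of schemes of type $*$,
\[
K^{3/2}(\hat\eta-\eta)\overset{\mathcal D}{\longrightarrow}\mathcal N\big(0,\dot\mu(\eta)^{-1}\Sigma_\eta\dot\mu(\eta)^{-\top}\big).
\]
\end{enumerate}
\end{thm}

Part (ii) gives asymptotic confidence sets without a model for the sampling mechanism. Their diameter exceeds $r_*$ by a factor that may diverge arbitrarily slowly.

Schemes of type $\st$ are of type $\ty$, and $r_\st\eqsim r_\ty$ for $N\ge M^2$. For $N\le M^2$, optional stopping allows for a better estimator. Let
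\[
K=\big\lfloor\big(N\wedge(M/\sqrt{\log M})\big)^{1/2}\big\rfloor,\qquad p=\lfloor N/K^2\rfloor,\qquad\tau_j=t_{jp},\qquad x_{jk}=\pi^2k^2(\tau_{j+1}-\tau_j),
\]
and $R_{jk}(\theta)=\e^{\theta x_{jk}}U_k(\tau_{j+1})-U_k(\tau_j)$. Summing over $0\le j<K^2$ and $K<k\le2K$, define
\[
\Psi_1(\theta)=\frac1K\sum_{j,k}U_k(\tau_j)R_{jk}(\theta),\qquad\Psi_2(\theta)=\frac1K\sum_{j,k}R_{jk}(\theta)^2,\qquad\Psi_3(\theta)=\frac1K\sum_{j,k}\frac{\e^{2\theta x_{jk}}-1}{2\theta\pi^2k^2}.
\]
Let $\tilde\vt$ minimize $|\Psi_1|$ over the diffusivities admitted by $\Theta$, and set $\tilde\eta=(\Psi_2(\tilde\vt)/\Psi_3(\tilde\vt),\tilde\vt)$.

\begin{thm}\label{thm:upstop}
Uniformly over $\eta\in\Theta$ and all schemes of type $\st$,
\[
|\tilde\eta-\eta|=\mathcal O_P\big(N^{-3/4}+M^{-3/4}(\log M)^{3/8}\big),\qquad M,N\to\infty .
\]
\end{thm}

Using $\hat\eta$ for $N\ge M^2$ and $\tilde\eta$ otherwise, the error under stopping times is thus $\mathcal O_P(r_\st(\log M)^{3/8})$ in all regimes.

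\section{Lower bounds}\label{sec:low}

The obstruction to faster rates can be stated without reference to estimators. Let $\eta^0$ be the center of $\Theta$.

\begin{thm}\label{thm:coupling}
Let $*\in\{\ty,\sy,\all\}$. There is $\eta^1\in\Theta$ with $|\eta^1-\eta^0|\gtrsim r_*$ for which one can construct, on one probability space, solutions $X^0,X^1$ of \eqref{eq:she} with parameters $\eta^0,\eta^1$ and a random grid $G\in\mathcal G_*$ such that
\[
\P\big(X^0_t(y)=X^1_t(y)\text{ for all }(t,y)\in G\big)\ge\tfrac12 .
\]
The offsets $v_i,w_k$ of this grid take only the values $0$ and $\frac12$.
\end{thm}

\begin{thm}\label{thm:low}
Set $\underline r_*=r_*$ for $*\in\{\ty,\sy,\all\}$ and $\underline r_\st=h^{3/2}\vee(\rho_\st/\log N)^{3/4}$. There is $c>0$ such that, for each of the four types,
\[
\inf_T\ \sup_{\eta\in\Theta}\ \sup_{\text{schemes of type }*}\P\big(|T-\eta|\ge c\,\underline r_*\big)\ge\tfrac14,
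\]
where the infimum extends over all estimators based on $(G,X|_G)$.
\end{thm}

Together with Section~\ref{sec:est}, this establishes Table~\ref{tab}. For stopping times we do not determine the exact power of the logarithm. The term $h^{3/2}$ is obtained on the regular grid, where the argument also avoids the logarithm in the lower bound of \cite{HT}.

To prove Theorem~\ref{thm:coupling}, we make the low frequencies of the two fields equal by a total variation bound and couple the high frequencies so that they are close. A splitting of this kind was used for noisy fractional Brownian motion by Gloter and Hoffmann \cite{GH}. Here there is no measurement noise in which the remaining difference could be hidden. Instead, we split off from the field a Gaussian component that is independent from one grid line to the next, and apply the following result.

\begin{prop}\label{prop:two}
Let $d\in\mathbb N$ and $H_1,H_2\in\R^d$ with $|H_1|,|H_2|\le\frac12$. There is a coupling of two standard normal vectors $(\xi_1,\xi_2)$ and $(\xi_1',\xi_2')$ in $\R^d\times\R^d$, depending measurably on $(H_1,H_2)$, such that almost surely
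\[
\xi_1-\xi_1'=H_1\qquad\text{or}\qquad\xi_2-\xi_2'=H_2 .
\]
\end{prop}

It is known that a choice between two samples can produce a bounded change of density, see e.g.\ \cite{Dw}. A Gaussian shift has an unbounded density ratio, and we select under both hypotheses in order to succeed with probability one. For this reason no logarithm is lost when the result is applied to all grid lines at once.

\begin{rem}
In the proof for stopping times, the grid under $\eta^1$ is independent of the field. Stopping times can therefore make the complete data set, times included, resemble exogenous data from a wrong parameter.
\end{rem}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Proofs for the realized quadratic variations}

\begin{proof}[Proof of Proposition~\ref{prop:bias}]
Put $v_i=0$ for even $i$. For odd $i<N$ and $a\in\{0,\frac12\}$, let $Q_i^a$ be the sum of the $2M$ terms $D_{i'k}^2/\Phi_{i'k}$ with $i'\in\{i-1,i\}$ when $v_i=a$. Choose $v_i$ to maximize $Q_i^a$. Since $\E Q_i^a=2M\sigma^2$,
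\[
\E\mathbb V_G-\sigma^2=\frac1{2MN}\sum_{i<N\text{ odd}}\E|Q_i^0-Q_i^{1/2}| .
\]
The difference is a centered quadratic form $Y^\top AY$ in the vector $Y$ of the values $X_t(k\delta)$ with $1\le k<M$ and $t/\Delta\in\{i-1,i,i+\frac12,i+1\}$. By \eqref{eq:vario} we have $\Phi_{i'k}\lesssim\sqrt\Delta$. So the $M-1$ diagonal entries of $A$ belonging to $t=i\Delta$ are $\gtrsim\Delta^{-1/2}$.

The correlation matrix of an AR(1) sequence with coefficient $a\in(0,1)$ has eigenvalues at least $(1-a)/(1+a)$. By \eqref{eq:U}, the smallest eigenvalue $\kappa$ of $\Cov(Y)$ therefore satisfies
\[
\kappa\ge M\min_k\sum_{\ell\in\mathcal I_k}\frac{\sigma^2}{2\lambda_\ell}\tanh(\lambda_\ell\Delta/4)\gtrsim M\Delta\min_k\#\{\ell\in\mathcal I_k:\ell\le3\sqrt N\}\gtrsim\sqrt\Delta .
\]
Thus $\V(Y^\top AY)\ge2\kappa^2\|A\|_F^2\gtrsim M$. The $L^1$- and $L^2$-norms are equivalent on the second Wiener chaos, so $\E|Q_i^0-Q_i^{1/2}|\gtrsim\sqrt M$.
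\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unif}]
Fix $\nu\in\{1,2\}$. We have $V^\nu(F)=\|TF\|^2$ for a linear map $T\colon L^2([0,1]^2)\to L^2([0,1])^K$ of norm $\lesssim\sqrt K$ that involves only the modes $K<\ell\le2K$. On these modes $\lambda_\ell\gtrsim K^2$, so \eqref{eq:spec} and Plancherel's identity give $\|TX\|_\op\lesssim K^{-3/2}$. Also $\E\|TX\|^2=\mu^\nu(\eta)\lesssim1$. Put $A_G=T(I_GX-X)$ and $B_G=T(I_GX+X)$, so that
\[
V^\nu(I_GX)-V^\nu(X)=\langle A_G,B_G\rangle .
\]
Proposition~\ref{prop:int}(i) and $Kh\le1$ yield
\begin{equation}\label{eq:AB}
\E\|A_G\|^2\lesssim Kh,\qquad\|A_G\|_\op\lesssim(Kh)^2K^{-3/2},\qquad\E\|B_G\|^2\lesssim1,\qquad\|B_G\|_\op\lesssim K^{-3/2}.
\end{equation}

$(i)$ The $\eta$-gradient of $\log(\sigma^2/(\omega^2+\lambda_\ell^2))$ is bounded uniformly in $\omega$ and $\ell$. Hence, by \eqref{eq:spec},
\[
|\nabla_\eta\Cov(\Lambda(X),\Lambda'(X))|\lesssim\V(\Lambda(X))^{1/2}\,\V(\Lambda'(X))^{1/2},
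\]
and variances under different $\eta\in\Theta$ are comparable. Expand $\E\langle A_G,B_G\rangle$ in an orthonormal basis and differentiate termwise. By the Cauchy--Schwarz inequality, the gradient is $\lesssim(\E\|A_G\|^2\,\E\|B_G\|^2)^{1/2}\lesssim\sqrt{Kh}$.

$(ii)$ With $Y_G^\pm=A_G\pm\eps_KB_G$ we have $4\eps_K\langle A_G,B_G\rangle=\|Y_G^+\|^2-\|Y_G^-\|^2$. We apply Lemma~\ref{lem:kmr} to both families. By \eqref{eq:AB}, $d_F\lesssim\eps_K$ and $d_\op\lesssim\eps_KK^{-3/2}$. Moreover, $Y_G^\pm-Y_{G'}^\pm=(1\pm\eps_K)T(I_GX-I_{G'}X)$. Covering the cubes of offsets in the maximum norm and using Proposition~\ref{prop:int}(ii), we get
\[
\log\mathscr N(x)\le N\log\lceil(\alpha_\ty/x)^4\rceil+M\log\lceil(\alpha_\sy/x)^4\rceil,\qquad\alpha_\ty\eqsim\rho_\ty\sqrt{K/N},\quad\alpha_\sy\eqsim\rho_\sy\sqrt{K/M}.
\]
The second term is absent for $*=\ty$ and the first for $*=\sy$. Therefore $\gamma\lesssim\sqrt K\rho_*\le\eps_KK^{-3/2}$. The lemma gives the bound $\eps_K^2K^{-3/2}$ for each family, and we divide by $4\eps_K$.

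$(iii)$ The processes $\bar u_\ell(s)=\pi\ell\,u_\ell(s\Delta_\ell)$ are independent and have the same covariance function $\sigma^2\e^{-\vt|s|}/(2\vt)$. The $\ell$-th summand of $KV(X)$ consists of the time averages of $(\sqrt2\,\bar u_\ell(s))^2$ over $[0,\pi^2\ell^2]$ and of $(\bar u_\ell(s+1)-\bar u_\ell(s))^2$ over $[0,\pi^2\ell^2-1]$. Let $c_{\nu\nu'}$ be the cross-covariance functions of the two Gaussian processes being squared. They decay exponentially. By Isserlis' formula and Plancherel's identity, $\pi^2\ell^2$ times the covariance matrix of the $\ell$-th summand is bounded and converges entrywise to
\[
2\int_\R c_{\nu\nu'}(s)^2\,ds=\frac{\sigma^4}\pi\int_\R\frac{a_\nu(\omega)a_{\nu'}(\omega)}{(\omega^2+\vt^2)^2}\,d\omega .
\]
Since $K\sum_{\ell=K+1}^{2K}\ell^{-2}\to\frac12$, the matrix $K^3\Cov(V(X))$ is bounded and converges to $\Sigma_\eta$. The centered summands are independent and lie in the second chaos, so their fourth moments are $\lesssim K^{-4}$. Lyapunov's theorem completes the proof.
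\end{proof}

\subsection{Proofs for the estimators}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
The map $\mu$ is a diffeomorphism from $(0,\infty)^2$ onto the convex set $\{0<\mu^2<\mu^1\}$. Hence $|\mu(\eta')-\mu(\eta)|\gtrsim|\eta'-\eta|$ on $\Theta$. By Theorem~\ref{thm:unif}(i) and convexity of $\Theta$, the same holds for all $\mu_G$ once $Kh\le c_0$ with $c_0$ small. The definition of $\hat\eta$ then implies
\[
|\hat\eta-\eta|\lesssim|\mu_G(\hat\eta)-\mu_G(\eta)|\le2\sup_{G'\in\mathcal G_*}|V(I_{G'}X)-\mu_{G'}(\eta)| .
\]
By Theorem~\ref{thm:unif}(ii) and (iii), the expectation is $\lesssim K^{-3/2}$. This proves (i).

In (ii), the same bound shows that $\hat\eta$ is consistent. With probability tending to one it is an interior point and $\dot\mu_G(\hat\eta)$ is invertible. The first order condition then forces $\mu_G(\hat\eta)=V(I_GX)$. Consequently,
\[
(\dot\mu(\eta)+o_P(1))(\hat\eta-\eta)=V(I_GX)-\mu_G(\eta)=V(X)-\mu(\eta)+o_P(K^{-3/2}),
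\]
and Theorem~\ref{thm:unif}(iii) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upstop}]
We have to show $|\tilde\eta-\eta|=\mathcal O_P(K^{-3/2})$. Note that $\tau_{j+1}-\tau_j\in[\frac14K^{-2},\frac32K^{-2}]$. Hence $x_{jk}\eqsim1$, $\Psi_3\eqsim1$ and $|\Psi_3'|\lesssim1$. Define $R^u_{jk}$ and $\Psi^u_\nu$ with $u_k$ in place of $U_k$.

\emph{Step 1.} Each of $\Psi_1,\Psi_2,\Psi_1',\Psi_2'$ is an average over $j$ of sums of at most three expressions $\pm K\sum_kc_kU_k(s)U_k(t)$. Here $s,t\in\{\tau_j,\tau_{j+1}\}$, and the random coefficients $0\le c_k\lesssim1$ are non-decreasing in $k$. Use summation by parts and Lemma~\ref{lem:partial}. With probability tending to one, uniformly in $\theta$, we obtain
\[
|\Psi_\nu-\Psi_\nu^u|\lesssim K^{-3/2}\ \ (\nu=1,2),\qquad|\Psi_2'|\lesssim1,\qquad\Psi_1'(\theta)=\frac1K\sum_{j,k}x_{jk}\e^{(\theta-\vt)x_{jk}}\frac{\sigma^2}{2\lambda_k}+o(1)\gtrsim1 .
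\]

\emph{Step 2.} Let $Z_{jk}(t)=\sigma\int_0^t\1_{(\tau_j,\tau_{j+1}]}(s)\e^{\lambda_k(s-\tau_j)}\,d\beta_k(s)$. These martingales have pairwise vanishing covariations and satisfy $\langle Z_{jk}\rangle_1\lesssim K^{-2}$ and $Z_{jk}(1)=R^u_{jk}(\vt)$. Thus
\[
\Psi_1^u(\vt)=\frac1K\sum_{j,k}u_k(\tau_j)Z_{jk}(1),\qquad\Psi_2^u(\vt)-\sigma^2\Psi_3(\vt)=\frac2K\sum_{j,k}\int_0^1Z_{jk}\,dZ_{jk}
\]
are sums of $K^3$ orthogonal terms. It\^o's formula and optional stopping give $\E u_k(\tau_j)^2\le\E u_k(jp\Delta)^2+\sigma^2\Delta\lesssim K^{-2}$. So both expressions have second moment $\lesssim K^{-2}K^3K^{-4}=K^{-3}$.

\emph{Step 3.} On the event of Step 1, $|\tilde\vt-\vt|\lesssim|\Psi_1(\tilde\vt)-\Psi_1(\vt)|\le2|\Psi_1(\vt)|$ and
\[
\Big|\frac{\Psi_2(\tilde\vt)}{\Psi_3(\tilde\vt)}-\sigma^2\Big|\lesssim|\Psi_2(\vt)-\sigma^2\Psi_3(\vt)|+|\tilde\vt-\vt| .
\]
Both bounds are $\mathcal O_P(K^{-3/2})$ by Steps 1 and 2.
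\end{proof}

\subsection{Proofs of the lower bounds}

We use three facts on Gaussian vectors. For positive definite $\Sigma,\Sigma'$, by \cite{DMR},
\begin{equation}\label{eq:tv}
\mathrm{TV}\big(\mathcal N(0,\Sigma),\mathcal N(0,\Sigma')\big)\le\tfrac32\|\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}\|_F .
\end{equation}
Next, $\mathrm{TV}(\mathcal N(0,I),\mathcal N(H,I))\le|H|$. Finally, let $H(t)$ be $n$ centered Gaussian vectors, each with independent coordinates. Gaussian concentration of the norm gives
\begin{equation}\label{eq:max}
\E\max_t|H(t)|\le\max_t\Big(\sum_k\V H_k(t)\Big)^{1/2}+\Big(2\log n\,\max_{t,k}\V H_k(t)\Big)^{1/2}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Let $P_0=\mathcal N(0,1)$ and $P_1=\mathcal N(\frac12,1)$. We first show that
\begin{equation}\label{eq:circle}
P_0(A)^2+P_1(A^c)^2\le1\qquad\text{for all Borel sets }A\subset\R .
\end{equation}
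This is clear if both probabilities are below $\frac12$. By symmetry we may thus assume $p=P_0(A)\ge\frac12$, and we put $q=1-p\le p$. The $\chi^2$-divergence of the two laws is $\chi^2=\e^{1/4}-1$ in either order, so $\chi<0.6$. The Cauchy--Schwarz inequality gives $P_1(A^c)\le q+\chi\sqrt{pq}$. Hence the left-hand side of \eqref{eq:circle} is at most $1-pq(2-2\chi-\chi^2)\le1$.

By Strassen's theorem \cite[Theorem 11]{Str}, two laws $P,Q$ on $\R^2$ have a coupling concentrated on a closed relation $\mathcal R$ if $P(C)\le Q(\{y:(x,y)\in\mathcal R\text{ for some }x\in C\})$ for all compact $C$. Take $P=P_0^{\otimes2}$, $Q=P_1^{\otimes2}$ and $\mathcal R=\{x_1=y_1\}\cup\{x_2=y_2\}$. If $A$ and $B$ are the two projections of $C$, the condition follows from
\[
P_0(A)P_0(B)+P_1(A^c)P_1(B^c)\le1,
\]
which holds by \eqref{eq:circle} and the Cauchy--Schwarz inequality. So there are standard normal vectors $\alpha,\alpha'\in\R^2$ such that almost surely $\alpha_a-\alpha_a'=\frac12$ for at least one $a\in\{1,2\}$. With further independent standard normal vectors $\zeta_1,\zeta_2\in\R^d$, set
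\[
\xi_a=2\alpha_aH_a+(I-4H_aH_a^\top)^{1/2}\zeta_a,\qquad\xi_a'=2\alpha_a'H_a+(I-4H_aH_a^\top)^{1/2}\zeta_a .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coupling}]
Since $r_\all=r_\ty\vee r_\sy$, it suffices to treat $*\in\{\ty,\sy\}$. We couple the values on the \emph{fine grid} $(\frac\Delta2\Z\times\frac\delta2\Z)\cap[0,1]^2$. The remainder of each field can then be drawn from its conditional law. Below, $c>0$ is a small constant chosen last.

\emph{Step 1.} We pass to a time-periodic field. For an integer $L\ge2$ let $\omega_j=2\pi j/L$ and $\phi_j(t)=L^{-1/2}(\cos\omega_jt+\sin\omega_jt)$, and define
\[
X_t^\circ(x)=\sum_{j\in\Z}\sum_{\ell\ge1}\sqrt{q_{j\ell}}\,\zeta_{j\ell}\,\phi_j(t)e_\ell(x),\qquad q_{j\ell}=\frac{\sigma^2}{\omega_j^2+\vt^2\pi^4\ell^4},
\]
with independent standard normal $\zeta_{j\ell}$. By Poisson summation, the $\ell$-th mode has covariance $\frac{\sigma^2}{2\lambda_\ell}\sum_{r\in\Z}\e^{-\lambda_\ell|t-s+rL|}$. On $[0,1]^2$ this exceeds the covariance of $u_\ell$ by
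\[
\frac{\e^{\lambda_\ell}}{\e^{\lambda_\ell L}-1}\big(f_0(s)f_1(t)+f_1(s)f_0(t)\big),\qquad f_a(t)=\frac{\Cov(u_\ell(t),u_\ell(a))}{\V(u_\ell(a))^{1/2}} .
\]
If $\Sigma$ is the covariance matrix of $u_\ell$ at the fine times, then $|\Sigma^{-1/2}f_a|=1$ for $a=0,1$. By \eqref{eq:tv}, the laws of $X$ and $X^\circ$ on the fine grid are at total variation distance at most $3\sum_\ell\e^{\lambda_\ell}/(\e^{\lambda_\ell L}-1)$. Fix $L$ such that this is at most $\frac18$ on $\Theta$. By gluing couplings, it suffices to prove the theorem for $X^\circ$ with probability $\frac34$ in place of $\frac12$.

\emph{Step 2.} We diagonalize. On the fine grid $\phi_{j+2LN}=\phi_j$, $e_{\ell+4M}=e_\ell$ and $e_{-\ell}=-e_\ell$. There, $X^\circ$ equals $\sum_{m,k}\sqrt{s_{mk}}\,\zeta'_{mk}\phi_me_k$ with independent standard normal $\zeta'_{mk}$, where $-LN<m\le LN$, $1\le k<2M$ and
\begin{equation}\label{eq:s}
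s_{mk}=\sum_{j\in m+2LN\Z}\ \sum_{\ell\in k+4M\Z}q_{j\ell},\qquad q_{j\ell}\eqsim(|j|+\ell^2)^{-2}.
\end{equation}
All indices in this sum satisfy $|j|\ge|m|$ and $|\ell|\ge k$. For fine times $t,t'\in[0,1]$ and fine locations $y,y'\in(0,1)$,
\begin{equation}\label{eq:orth}
\sum_m\phi_m(t)\phi_m(t')=2N\1_{\{t=t'\}},\qquad\sum_ke_k(y)e_k(y')=2M\1_{\{y=y'\}} .
\end{equation}

\emph{Step 3.} We choose the alternatives. Write $\eta^0=(\sigma^2,\vt)$ and let $s^\iota_{mk}$ belong to $\eta^\iota$. For small $\eps>0$ we claim that
\begin{align}
\eta^1=\big((1+\eps)\sigma^2,(1+\eps)\vt\big)\quad&\text{implies}\quad|s^1_{mk}/s^0_{mk}-1|\lesssim\eps(1+k^2\Delta)^{-1},\label{eq:altt}\\
\eta^1=\big((1+\eps)\sigma^2,(1+\eps)^2\vt\big)\quad&\text{implies}\quad|s^1_{mk}/s^0_{mk}-1|\lesssim\eps(1+|m|\delta^2)^{-1}.\label{eq:alts}
\end{align}
Let $g_n(x)=(1+x^n)^{-1}$. At the parameter $\eta^0/a$ we have $q_{j\ell}=\sigma^2\lambda_\ell^{-2}a\,g_2(a\omega_j/\lambda_\ell)$. For each $\ell$, apply Lemma~\ref{lem:riem} to the sum over $j$ in \eqref{eq:s}, whose mesh is $\eqsim(\ell^2\Delta)^{-1}$. This gives \eqref{eq:altt}. At the parameter $(a\sigma^2,a^2\vt)$ we have $q_{j\ell}=\sigma^2\omega_j^{-2}a\,g_4(a\pi\ell\sqrt{\vt/|\omega_j|})$ for $j\ne0$. The sum over $\ell$ has mesh $\eqsim(|j|\delta^2)^{-1/2}$, and the lemma applies again. The terms with $j=0$ occur only for $m=0$ and are proportional to $a^{-3}$. This gives \eqref{eq:alts}.

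\emph{Step 4.} Let $\rho_*\le h^2$ and $\eps=ch^{3/2}$. Use \eqref{eq:altt} if $h=\sqrt\Delta$, and \eqref{eq:alts} otherwise. Then $\sum_{m,k}(s^1_{mk}/s^0_{mk}-1)^2$ is $\lesssim\eps^2N^{3/2}$ or $\lesssim\eps^2M^3$, respectively, hence $\lesssim c^2$. By \eqref{eq:tv}, the two fields can be made equal on the whole fine grid with probability $1-\mathcal O(c)$. Take for $G$ the regular grid.

In the remaining steps $\rho_*>h^2$, and we set
\[
K=\lceil\rho_*^{-1/2}\rceil\lesssim M\wedge\sqrt N,\qquad\eps=cK^{-3/2},\qquad A=\{(m,k):|m|\le K^2,\ k\le K\}.
\]
Then $K^{-3/2}\eqsim r_*$ and $\eps^2\rho_*^{-2}\le c^2K$. For $(m,k)\notin A$, all terms in \eqref{eq:s} satisfy
\begin{equation}\label{eq:high}
q_{j\ell}\lesssim(|j|+\ell^2+K^2)^{-2}.
\end{equation}

\emph{Step 5.} Let $*=\ty$ and take $\eta^1$ from \eqref{eq:altt}. Put $b_k=\frac12\min_{m,\iota}s^\iota_{mk}$. Keeping in \eqref{eq:s} only $j=m$ and $\ell=k+4Mr$ with $0\le r\le\sqrt N/M$, we find
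\begin{equation}\label{eq:nug}
Nb_k\gtrsim N(1+\sqrt N/M)(N+k^2)^{-2}=\rho_\ty^2(1+k^2\Delta)^{-2}.
\end{equation}
By \eqref{eq:orth}, the periodic field with parameter $\eta^\iota$ can be realized on the fine grid as
\begin{equation}\label{eq:rep}
\sum_k\Big(\sum_mz^\iota_{mk}\phi_m(t)+\sqrt{2Nb_k}\,\xi_k^\iota(t)\Big)e_k(y),
\end{equation}
where, for each $\iota$, all $z^\iota_{mk}\sim\mathcal N(0,s^\iota_{mk}-b_k)$ and $\xi^\iota_k(t)\sim\mathcal N(0,1)$ are independent.

We first couple $z^0$ and $z^1$. On $A$ we use a maximal coupling. Since $s^0_{mk}-b_k\ge s^0_{mk}/2$, \eqref{eq:tv} shows that it fails with probability $\lesssim\eps|A|^{1/2}\lesssim c$. Independently of this, for $(m,k)\notin A$ we let $z^0_{mk}$ and $z^1_{mk}$ be positive multiples of the same standard normal variable. Then
\[
\V(z^1_{mk}-z^0_{mk})\le2s^0_{mk}(s^1_{mk}/s^0_{mk}-1)^2 .
\]
If the coupling on $A$ succeeds, the two fields \eqref{eq:rep} agree at time $t$ at all fine locations as soon as $\xi^0(t)-\xi^1(t)=H(t)$, where
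\[
H_k(t)=(2Nb_k)^{-1/2}\sum_{m:(m,k)\notin A}(z^1_{mk}-z^0_{mk})\phi_m(t).
\]
The vector $H(t)$ is Gaussian with independent coordinates. The factors $1+k^2\Delta$ from \eqref{eq:altt} and \eqref{eq:nug} cancel, and summing \eqref{eq:high} over $j\in\Z$ gives
\[
\V H_k(t)\lesssim\frac{\eps^2}{\rho_\ty^2}\sum_{m:(m,k)\notin A}s^0_{mk}\lesssim c^2K\sum_{\ell\in k+4M\Z}\frac1{\ell^2+K^2}.
\]
The sum over $k$ is $\lesssim c^2$, and the maximum is $\lesssim c^2K(K^{-2}+M^{-2})\lesssim c^2/K$. As $\rho_\ty^2\le2\sqrt\Delta$, we have $K\gtrsim N^{1/8}$. So \eqref{eq:max} yields $\E\max_t|H(t)|\lesssim c$.

We now couple $\xi^0$ and $\xi^1$ conditionally on $(z^0,z^1)$. If $\max_t|H(t)|\le\frac12$, apply Proposition~\ref{prop:two} to the pair of times $i\Delta$ and $(i+\frac12)\Delta$, independently for $1\le i<N$. Let $t_i$ be the first of the two at which $\xi^0-\xi^1=H$. At $t=0$ and $t=1$ use independent maximal couplings of $\xi^0(t)$ and $\xi^1(t)+H(t)$, which fail with probability at most $|H(t)|$. At $t=\Delta/2$ draw the vectors independently. If $\max_t|H(t)|>\frac12$, draw all of them independently and take the regular grid.

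In either case each array $\xi^\iota$ is conditionally standard normal. It is therefore independent of $z^\iota$, and \eqref{eq:rep} has the correct law. The two fields agree on $G$ with probability $1-\mathcal O(c)$.

\emph{Step 6.} Let $*=\sy$ and take $\eta^1$ from \eqref{eq:alts}. Put $b_m=\frac12\min_{k,\iota}s^\iota_{mk}$. Keeping in \eqref{eq:s} only $\ell=k$ and $j=m+2LNr$ with $0\le r\le M^2/N$, we find
\[
Mb_m\gtrsim M(1+M^2/N)(M^2+|m|)^{-2}=\rho_\sy^2(1+|m|\delta^2)^{-2}.
\]
At interior fine locations we realize the fields as $\sum_m\big(\sum_kz^\iota_{mk}e_k(y)+\sqrt{2Mb_m}\,\xi^\iota_m(y)\big)\phi_m(t)$ with $z^\iota_{mk}\sim\mathcal N(0,s^\iota_{mk}-b_m)$. Couple $z^0$ and $z^1$ as in Step 5. The required shifts are
\[
H_m(y)=(2Mb_m)^{-1/2}\sum_{k:(m,k)\notin A}(z^1_{mk}-z^0_{mk})e_k(y).
\]
By \eqref{eq:alts} and by summing \eqref{eq:high} over $\ell\in\Z$,
\[
\V H_m(y)\lesssim c^2K\sum_{j\in m+2LN\Z}(|j|+K^2)^{-3/2}.
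\]
The sum over $m$ is $\lesssim c^2$, and the maximum is $\lesssim c^2K(K^{-3}+N^{-3/2})\lesssim c^2K^{-2}$. As $\rho_\sy^2\le2\delta$, we have $K\gtrsim M^{1/4}$, and \eqref{eq:max} gives $\E\max_y|H(y)|\lesssim c$. Conclude as in Step 5, applying Proposition~\ref{prop:two} to the pairs of locations $l\delta$ and $(l+\frac12)\delta$, $1\le l<M$. At $y=0$ and $y=1$ both fields vanish.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
It suffices to find two parameters at distance $\gtrsim\underline r_*$, and a scheme for each, such that the laws of the data are at total variation distance at most $\frac12$. For $*\in\{\ty,\sy,\all\}$ this follows from Theorem~\ref{thm:coupling}. Let $*=\st$ and $\rho=\rho_\st/\log N$. If $\rho\le h^2$, Step 4 of the previous proof applies, since it uses the regular grid. Otherwise put
\[
K=\lceil\rho^{-1/2}\rceil,\qquad\eps=cK^{-3/2},\qquad\eta^1=(1+\eps)\eta^0 .
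\]
Then $N^{1/8}\le K\lesssim M$, and each $u_\ell(t)$ has the same variance under both parameters. The symbols $\sigma$ and $\lambda_\ell$ refer to $\eta^0$.

\emph{Step 1.} We isolate an almost independent component. Let $B=\lceil2\log_2N\rceil$, $\Delta'=\Delta/(2B)$ and $\mathcal T=\Delta'\Z\cap[0,1]$. Let $R=M\vee\lceil C\sqrt N\log N\rceil$. Splitting \eqref{eq:U} into the modes $\ell\le R$ and $\ell>R$, write
\[
U_k(t)=Z_k(t)+\sqrt{b_k}\,\xi_k(t),\qquad b_k=\sum_{\ell\in\mathcal I_k,\,\ell>R}\frac{\sigma^2}{2\lambda_\ell}\gtrsim\frac1{MR}\gtrsim\rho^2\log N .
\]
Each $\xi(t)$ is standard normal in $\R^{M-1}$, and $\xi$ is independent of the modes $\ell\le R$. The Kullback--Leibler divergence of $(u_\ell(t))_{\ell>R,\,t\in\mathcal T}$ from the product of its marginals is $-BN\sum_{\ell>R}\log(1-\e^{-2\lambda_\ell\Delta'})$ under $\eta^0$, and smaller under $\eta^1$. Since $\lambda_\ell\Delta'\gtrsim\ell^2/(N\log N)$, it tends to zero for a sufficiently large fixed $C$.

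\emph{Step 2.} Under $\eta^0$ we imitate the low modes of $\eta^1$ in an adapted way, using a feedback term as in generalized couplings \cite{BKS}. For $\ell\le R$ let $\tilde u_\ell(0)=u_\ell(0)$ and
\[
d\tilde u_\ell=-(1+\eps)\lambda_\ell\tilde u_\ell\,dt+\sqrt{1+\eps}\,\sigma\,d\beta_\ell-K^2\1_{\{\ell\le K\}}(\tilde u_\ell-u_\ell)\,dt .
\]
With $\kappa_\ell=(1+\eps)\lambda_\ell+K^2\1_{\{\ell\le K\}}\eqsim\ell^2+K^2$, the difference $Y_\ell=\tilde u_\ell-u_\ell$ solves
\[
dY_\ell=-\kappa_\ell Y_\ell\,dt-\eps\lambda_\ell u_\ell\,dt+(\sqrt{1+\eps}-1)\sigma\,d\beta_\ell,\qquad Y_\ell(0)=0.
\]
Variation of constants gives $\E Y_\ell(t)^2\lesssim\eps^2(\ell^2\kappa_\ell^{-2}+\kappa_\ell^{-1})\lesssim\eps^2/(\ell^2+K^2)$.

The process $\tilde u$ solves the equations for $\eta^1$, started in their stationary law and driven by Brownian motions with an adapted drift. Adding an adapted drift $a$ to a Brownian motion results in a relative entropy of at most $\frac12\E\int_0^1|a|^2\,dt$ with respect to Wiener measure \cite{Leh}. We apply this conditionally on the initial values and obtain the bound $\lesssim K\cdot K^4\cdot\eps^2K^{-2}=c^2$. By Pinsker's inequality, the law of $(\tilde u_\ell)_{\ell\le R}$ is within $\mathcal O(c)$ in total variation of the law of $(u_\ell)_{\ell\le R}$ under $\eta^1$.

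Define $\tilde Z_k$ like $Z_k$ with $\tilde u$ in place of $u$, and let $H_k=(\tilde Z_k-Z_k)/\sqrt{b_k}$. The process $H$ is adapted and Gaussian with independent coordinates, and
\[
\V H_k(t)\lesssim\frac{c^2K}{\log N}\sum_{\ell\in\mathcal I_k}\frac1{\ell^2+K^2}.
\]
As in Step 5 above, \eqref{eq:max} gives $\E\max_{t\in\mathcal T}|H(t)|\lesssim c/\sqrt{\log N}$. So the event $\mathcal E=\{\max_{t\in\mathcal T}|H(t)|^2\le1/(16\log N)\}$ has probability $1-\mathcal O(c)$.

\emph{Step 3.} We define the schemes by rejection sampling. Let $\varphi$ be the standard normal density on $\R^{M-1}$. Under $\eta^0$, mark each $t\in\mathcal T$ with probability
\[
1\wedge\frac{\varphi(\xi(t)-H(t))}{2\varphi(\xi(t))},
\]
using independent uniform variables included in $\mathscr F_0$. Under $\eta^1$, mark each $t$ independently with probability $\frac12$. In both cases, for $1\le i<N$, let $t_i$ be the first marked point in $[i\Delta,(i+\frac12)\Delta)$, or $(i+\frac12)\Delta$ if there is none. These are stopping times.

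\emph{Step 4.} We compare the laws. Let $O_t=U(t)$ if $t$ is marked or $t\in\{0,1\}$, and let $O_t$ be a cemetery value otherwise. At a total variation cost of $\mathcal O(c)+o(1)$, Steps 1 and 2 allow us to assume that the $\xi(t)$, $t\in\mathcal T$, are independent under both hypotheses, and that the low modes under $\eta^1$ are the $\tilde u_\ell$.

Condition on $(u_\ell,\tilde u_\ell)_{\ell\le R}$ and suppose that $\mathcal E$ occurs. The $O_t$ are then independent. For $t\notin\{0,1\}$, on the event that $t$ is marked, the vector $\big((U_k(t)-\tilde Z_k(t))/\sqrt{b_k}\big)_k$ has the sub-probability density $\varphi(\cdot+H(t))\wedge\frac12\varphi$ under $\eta^0$, and $\frac12\varphi$ under $\eta^1$. With $\zeta$ standard normal, the distance between the two laws of $O_t$ is thus at most
\[
\P\big(\langle H(t),\zeta\rangle+\tfrac12|H(t)|^2>\log2\big)\le\exp\Big(-\frac1{8|H(t)|^2}\Big)\le N^{-2}.
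\]
For $t\in\{0,1\}$ it is at most $|H(t)|$. These bounds sum to $o(1)$ over the $2BN+1$ points of $\mathcal T$.

Under both hypotheses the data are the same function of $(O_t)_{t\in\mathcal T}$, unless some window contains no mark. That event is determined by $(O_t)$ and has probability at most $N2^{-B}\le1/N$ under $\eta^1$. Altogether the laws of the data are at distance $\mathcal O(c)+o(1)$, which is at most $\frac12$ for small $c$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:model}}

\begin{proof}[Proof of Proposition~\ref{prop:int}]
The first bound in (i) follows from \eqref{eq:vario}, because each value of $I_GX$ is a convex combination of the values of $X$ at the surrounding nodes. For the other bounds, let $(S,\epsilon)$ be one of the pairs
\[
\big(I_G-\mathrm{id},\,h^2\big),\qquad\big(I_{G(v,w)}-I_{G(v',w)},\,\Delta|v-v'|_\infty\big),\qquad\big(I_{G(v,w)}-I_{G(v,w')},\,\delta^2|w-w'|_\infty\big).
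\]
We prove
\begin{equation}\label{eq:goal}
\|SX\|_\op^2\lesssim\sqrt\epsilon\,(\epsilon+\Delta)(\sqrt\epsilon+\delta).
\end{equation}
In the three cases the right-hand side is bounded by a constant times $h^4$, $\Delta\rho_\ty^2|v-v'|_\infty^{1/2}$ and $\delta\rho_\sy^2|w-w'|_\infty^{1/2}$, respectively. This gives the proposition.

\emph{Step 1.} For smooth $F$ let $[F]^2=\Delta\delta\sum_C\sup_C|F|^2$, where $C$ runs over the cells of the regular grid. We claim that
\begin{equation}\label{eq:S}
\|SF\|\lesssim[F]\wedge\epsilon\big([\partial_tF]+[\partial_x^2F]\big).
\end{equation}
Consider the linear interpolant $If$ of a function of one variable at the nodes $y_k$, whose gaps lie in $[\delta/2,3\delta/2]$. Below, suprema extend over the regular cell containing $x$ and its neighbors. We have $|If(x)|\le\sup|f|$ and $|If(x)-f(x)|\lesssim\delta\sup|f'|\wedge\delta^2\sup|f''|$. The value $If(x)$ is continuous and piecewise smooth in the nodes. For $y_k<x<y_{k+1}$,
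\[
\Big|\frac{\partial\,If(x)}{\partial y_k}\Big|\le\Big|f'(y_k)-\frac{f(y_{k+1})-f(y_k)}{y_{k+1}-y_k}\Big|\lesssim\sup|f'|\wedge\delta\sup|f''|,
\]
and likewise for $y_{k+1}$. The same holds in time with $\Delta$ in place of $\delta$. Since $I_G$ is the tensor product of the two interpolation operators, \eqref{eq:S} follows by using the first derivative bounds in time and the second derivative bounds in space.

\emph{Step 2.} Let $R>0$ and $\kappa(R)^2=(1+\Delta R^2)(1+\delta R)$. Divide each cell into at most $\kappa(R)^2$ congruent rectangles with side lengths at most $R^{-2}$ and $R^{-1}$. On each of them apply, in both variables, the inequality $|J|\sup_J|f|^2\le2\int_J|f|^2+2|J|^2\int_J|f'|^2$ for intervals $J$. This gives
\begin{equation}\label{eq:sob}
[F]\lesssim\kappa(R)\sum_{a,b\in\{0,1\}}R^{-2a-b}\|\partial_t^a\partial_x^bF\| .
\end{equation}

\emph{Step 3.} Let $R_n=2^n/h$, $\Omega_0=\{(\omega,\ell):|\omega|+\ell^2\le R_0^2\}$ and $\Omega_n=\{R_{n-1}^2<|\omega|+\ell^2\le R_n^2\}$ for $n\ge1$. Let $\mathcal B_n$ consist of the smooth functions
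\[
F(t,x)=\sum_{\ell\ge1}\int_\R\1_{\Omega_n}(\omega,\ell)\frac{\psi(\omega,\ell)}{|\omega|+\ell^2}\,\e^{\mathrm i\omega t}e_\ell(x)\,d\omega,\qquad\sum_{\ell\ge1}\int_\R|\psi(\omega,\ell)|^2\,d\omega\le1 .
\]
Apply \eqref{eq:spec} to the measures $F\mapsto\langle SF,f\rangle$ with $\|f\|\le1$, and use duality on each $\Omega_n$. We obtain $\|SX\|_\op\lesssim\sum_{n\ge0}\sup_{F\in\mathcal B_n}\|SF\|$. For $F\in\mathcal B_n$, Plancherel's identity shows $\|\partial_t^a\partial_x^bF\|\lesssim R_n^{2a+b-2}$ whenever $n\ge1$ or $2a+b\ge2$. By \eqref{eq:sob}, $[\partial_tF]+[\partial_x^2F]\lesssim\kappa(R_n)$ for all $n$, and $[F]\lesssim\kappa(R_n)R_n^{-2}$ for $n\ge1$. Since $\epsilon\le R_0^{-2}$, \eqref{eq:S} yields
\[
\|SX\|_\op\lesssim\sum_{n\ge0}\kappa(R_n)(\epsilon\wedge R_n^{-2}).
\]
As $\Delta R_n^2\ge1$ or $\delta R_n\ge1$, we have $\sqrt{3/2}\le\kappa(R_{n+1})/\kappa(R_n)\le2^{3/2}$. The summands therefore increase geometrically while $R_n\le\epsilon^{-1/2}$ and decrease geometrically afterwards. The sum is $\lesssim\epsilon\,\kappa(\epsilon^{-1/2})$, which is \eqref{eq:goal}.
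\end{proof}

\appendix
\section{Auxiliary results}

\subsection{Suprema of Gaussian quadratic forms}

\begin{lem}[Krahmer, Mendelson and Rauhut]\label{lem:kmr}
Let $(Y_G)$ be a jointly Gaussian centered family in a separable Hilbert space, continuously indexed by a compact metric space. Put $d_F=\sup_G(\E\|Y_G\|^2)^{1/2}$, $d_\op=\sup_G\|Y_G\|_\op$ and $\gamma=\int_0^\infty\sqrt{\log\mathscr N(x)}\,dx$, where $\mathscr N(x)$ is the covering number at radius $x$ for the distance $\|Y_G-Y_{G'}\|_\op$. Then, with a universal constant,
\[
\E\sup_G\big|\|Y_G\|^2-\E\|Y_G\|^2\big|\lesssim\gamma^2+\gamma\,d_F+d_\op d_F .
\]
\end{lem}

\begin{proof}
In finite dimensions, $Y_G=A_G\zeta$ for matrices $A_G$ and a standard normal vector $\zeta$. The claim then follows by integrating the tail bound of \cite[Theorem 3.1]{KMR} and bounding $\gamma_2$ by the entropy integral. For finitely many indices in a general Hilbert space, project onto finite-dimensional subspaces, which increases none of the three parameters, and pass to the limit. Continuity and monotone convergence extend the bound to the whole index set.
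\end{proof}

\begin{lem}\label{lem:partial}
Let $K\to\infty$ and $K^2\le M/\sqrt{\log M}$. With probability tending to one uniformly in $\eta$, we have for all $s,t\in[0,1]$ and $K<n\le2K$
\begin{align*}
K\Big|\sum_{k=K+1}^n\Big(u_k(s)u_k(t)-\frac{\sigma^2}{2\lambda_k}\e^{-\lambda_k|t-s|}\Big)\Big|&\lesssim\sqrt{\frac{\log K}K},\\
K\Big|\sum_{k=K+1}^n\big(U_k(s)U_k(t)-u_k(s)u_k(t)\big)\Big|&\lesssim K^{-3/2}.
\end{align*}
\end{lem}

\begin{proof}
The processes $u_k$ and $U_k-u_k$, $K<k\le2K$, are independent, with variances $\lesssim K^{-2}$ and $\lesssim\delta^2$, respectively. In the first sum the terms are centered with sub-exponential norm $\lesssim K^{-2}$. In the second they have mean $\lesssim\delta^2$ and sub-exponential norm $\lesssim\delta/K$. Let $J=K$ in the first case and $J=M$ in the second. Apply Bernstein's inequality with a union bound over $n$ and over $s,t\in J^{-20}\Z\cap[0,1]$. With probability $1-\mathcal O(1/J)$, on this lattice, the first expression is $\lesssim\sqrt{\log K/K}$ and the second is
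\[
\lesssim\delta\sqrt{K\log M}+\delta\log M+\delta^2K^2\lesssim K^{-3/2}.
\]
As in \eqref{eq:vario}, the increments of $u_k$ and $U_k$ have variance $\lesssim|t-s|^{1/2}$. By Kolmogorov's criterion their $C^{1/5}$-norms have bounded second moments. The largest error caused by rounding $s$ and $t$ to the lattice thus has expectation $\lesssim K^2J^{-4}\le J^{-2}$. It is at most $1/J$ with probability $1-\mathcal O(1/J)$, which is negligible in both cases.
\end{proof}

\subsection{A bound on Riemann sums}

\begin{lem}\label{lem:riem}
Let $g(x)=(1+x^n)^{-1}$ with $n\in\{2,4\}$, and $S(a)=\sum_{r\in\Z}a\,g(a(x_0+r\kappa))$. Then $|S'(a)|\lesssim(1\wedge\kappa^2)S(a)$ uniformly in $a\in[\frac12,2]$, $x_0\in\R$ and the mesh $\kappa>0$.
\end{lem}

\begin{proof}
We have $S'(a)=\sum_r\tilde g(a(x_0+r\kappa))$ with $\tilde g(x)=(xg(x))'$. Since $|\tilde g|\le3g$, it follows that $|S'|\lesssim S$. For $\kappa\le1$ we have $S\gtrsim1/\kappa$. Because $\int_\R\tilde g=0$, the trapezoidal rule gives $|a\kappa S'(a)|\le(a\kappa)^2\|\tilde g''\|_{L^1}$. Hence $|S'|\lesssim\kappa\lesssim\kappa^2S$.
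\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AR} Altmeyer, R. and Rei{\ss}, M. (2021). Nonparametric estimation for linear SPDEs from local measurements. \emph{Ann. Appl. Probab.}, 31.

\bibitem{ATW} Altmeyer, R., Tiepner, A., and Wahl, M. (2024). Optimal parameter estimation for linear SPDEs from multiple measurements. \emph{Ann. Statist.}, 52.

\bibitem{BT} Bibinger, M. and Trabs, M. (2020). Volatility estimation for stochastic PDEs using high-frequency observations. \emph{Stochastic Process. Appl.}, 130.

\bibitem{BKS} Butkovsky, O., Kulik, A., and Scheutzow, M. (2020). Generalized couplings and ergodic rates for SPDEs and other Markov models. \emph{Ann. Appl. Probab.}, 30.

\bibitem{Chong} Chong, C. (2020). High-frequency analysis of parabolic stochastic PDEs. \emph{Ann. Statist.}, 48.

\bibitem{CH} Cialenco, I. and Huang, Y. (2020). A note on parameter estimation for discretely sampled SPDEs. \emph{Stoch. Dyn.}, 20.

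\bibitem{DOS} Davis, M., Ob{\l}\'oj, J., and Siorpaes, P. (2018). Pathwise stochastic calculus with local times. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 54.

\bibitem{DMR} Devroye, L., Mehrabian, A., and Reddad, T. (2018). The total variation distance between high-dimensional Gaussians. arXiv:1810.08693.

\bibitem{DMS} Diggle, P.~J., Menezes, R., and Su, T. (2010). Geostatistical inference under preferential sampling. \emph{J. R. Stat. Soc. Ser. C}, 59.

\bibitem{Dw} Dwivedi, R., Feldheim, O.~N., Gurel-Gurevich, O., and Ramdas, A. (2019). The power of online thinning in reducing discrepancy. \emph{Probab. Theory Related Fields}, 174.

\bibitem{Fuk} Fukasawa, M. (2010). Realized volatility with stochastic sampling. \emph{Stochastic Process. Appl.}, 120.

\bibitem{GH} Gloter, A. and Hoffmann, M. (2007). Estimation of the Hurst parameter from discrete noisy data. \emph{Ann. Statist.}, 35.

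\bibitem{HT} Hildebrandt, F. and Trabs, M. (2021). Parameter estimation for SPDEs based on discrete observations in time and space. \emph{Electron. J. Stat.}, 15. arXiv:1910.01004.

\bibitem{HT2} Hildebrandt, F. and Trabs, M. (2023). Nonparametric calibration for stochastic reaction-diffusion equations based on discrete observations. \emph{Stochastic Process. Appl.}, 162.

\bibitem{HR} Huebner, M. and Rozovskii, B.~L. (1995). On asymptotic properties of maximum likelihood estimators for parabolic stochastic PDE's. \emph{Probab. Theory Related Fields}, 103.

\bibitem{Jac} Jacod, J., Li, Y., Mykland, P.~A., Podolskij, M., and Vetter, M. (2009). Microstructure noise in the continuous case: the pre-averaging approach. \emph{Stochastic Process. Appl.}, 119.

\bibitem{KMR} Krahmer, F., Mendelson, S., and Rauhut, H. (2014). Suprema of chaos processes and the restricted isometry property. \emph{Comm. Pure Appl. Math.}, 67. arXiv:1207.0235.

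\bibitem{Leh} Lehec, J. (2013). Representation formula for the entropy and functional inequalities. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 49.

\bibitem{Li} Li, Y., Mykland, P.~A., Renault, E., Zhang, L., and Zheng, X. (2014). Realized volatility when sampling times are possibly endogenous. \emph{Econometric Theory}, 30.

\bibitem{Ma} Ma, T., Verchand, K.~A., Berrett, T.~B., Wang, T., and Samworth, R.~J. (2024). Estimation beyond missing (completely) at random. arXiv:2410.10704.

\bibitem{PR1} Pasemann, G. and Rei{\ss}, M. (2024). Nonparametric diffusivity estimation for the stochastic heat equation from noisy observations. arXiv:2410.00677.

\bibitem{PR2} Pasemann, G. and Rei{\ss}, M. (2025). Information bounds for inference in stochastic evolution equations observed under noise. arXiv:2505.14051.

\bibitem{Str} Strassen, V. (1965). The existence of probability measures with given marginals. \emph{Ann. Math. Statist.}, 36.

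\bibitem{TKU} Tonaki, Y., Kaino, Y., and Uchida, M. (2022). Parameter estimation for linear parabolic SPDEs in two space dimensions based on high frequency data. arXiv:2201.09036.

\end{thebibliography}
\end{document}
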